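# THRESHOLDING RULES AND RELAXED ISTA: SUBSEQUENTIAL CONVERGENCE BY REARRANGEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kowalski showed that, for a convex loss with $L$-Lipschitz gradient and a step size below $1/L$, ISTA converges with any thresholding rule, in the sense that its accumulation points are critical. The same holds with a relaxation parameter $0\le\gamma<1/a$ when the rule is $a$-Lipschitz. The proofs we know turn the rule into a semi-convex penalty and then show that an energy decreases. We give a proof that works with the rule alone. The rearrangement inequality, applied to a cyclic shift of the iterates, bounds the sum of the squared steps in terms of the distance from the starting point. This one estimate treats ISTA and relaxed ISTA together, up to $\gamma<1/\sqrt a$. A second use of the same lemma covers the remaining values of $\gamma$, which occur only when $a<1$. An example shows that the whole sequence need not converge under these hypotheses.

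**Index Terms**— Thresholding rule, relaxed ISTA, rearrangement inequality, cyclic monotonicity

## 1. INTRODUCTION: FRAMEWORK AND EARLIER PROOFS

**Iterated thresholding** Let $f:\mathbb R^N\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and let
$$Tz=z-\mu\nabla f(z),\qquad \mu>0,$$
be the gradient step. The Iterative Shrinkage/Thresholding Algorithm (ISTA) alternates $T$ with a scalar function $\mathbb S$ applied to each coordinate. Soft thresholding is the classical choice [1], and other rules are used to reduce the bias on large coefficients [2]. Alg. 1 includes a constant relaxation parameter $\gamma$. Plain ISTA is the case $\gamma=0$.

---

**Algorithm 1: relaxed ISTA**

Input: $x_0,z_1\in\mathbb R^N$, $\mu>0$, $\gamma\ge0$. For $k=1,2,\dots$
$$x_k=\mathbb S(Tz_k),\qquad z_{k+1}=x_k+\gamma(x_k-x_{k-1}).$$

---

Kowalski's theorem [3, Theorem 5] states that Alg. 1 with $\mu<1/L$ converges for every thresholding rule if $\gamma=0$, and for $\gamma<1/a$ if the difference quotients of $\mathbb S$ are at most $a$. It is deduced from Theorems 2 and 4 of [3], which fix the meaning of convergence: every convergent subsequence tends to a critical point of the associated functional $F=f+P$.

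**Proofs by descent** The proof in [3], which extends work of She [4], has four stages:

1. The rule is represented as a proximity operator, following Antoniadis [2].
2. The corresponding penalty is shown to be semi-convex, with a constant computed from $a$.
3. Descent inequalities are derived for $F$ and, when $\gamma>0$, for $F$ plus a kinetic term.
4. A global convergence theorem is invoked.

The shortest later arguments we know are those of Hurault, Chambolle, Leclaire and Papadakis [5, Theorem 1], without relaxation, and of Wen, Chen and Pong [6, Lemmas 3.1–3.4], with relaxation and with the nonconvexity placed in the loss. They replace the fourth stage by a direct summation. They keep the third, and they start from a penalty, so the first two are still needed to reach a statement about rules. Bayram [7] avoids descent by using averaged operators, but assumes that the loss is convex enough to make $F$ convex.

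**Rearrangements** Our tool comes from other fields. Willems and Brockett [8] used rearrangement inequalities to study feedback loops with a monotone nonlinearity. Lessard, Recht and Packard [9] applied related inequalities to optimization algorithms. The underlying property is Rockafellar's cyclic monotonicity [10]. Pelant, Poljak and Turzík [11] used it to study the iteration of a cyclically monotone map composed with a linear map.

**Contributions and outline** We replace the four stages by one inequality between sums of squared distances (Lemma 1). It is applied to the orbit closed into a loop, the last iterate being treated as the predecessor of the first. The penalty is used only to translate the conclusion into the language of critical points. Section 2 contains the definitions, the lemma and this translation. Section 3 proves the convergence results, ending with Kowalski's theorem (Theorem 3). Section 4 shows on examples what cannot be improved.

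## 2. THRESHOLDING RULES AND REARRANGEMENT

### 2.1. A permutation inequality

We use two textbook facts. The first is the rearrangement inequality [12, Theorem 368]: if $\varphi,\psi:\mathbb R\to\mathbb R$ are nondecreasing, then
$$\sum_{k=1}^n\varphi(t_k)\psi(t_k)\ \ge\ \sum_{k=1}^n\varphi(t_k)\psi(t_{\sigma(k)})\tag{1}$$
for all reals $t_k$ and every permutation $\sigma$. Indeed, once the $t_k$ are sorted, undoing an inversion of $\sigma$ cannot decrease the right side.

The second is the Taylor estimate $0\le f(w)-f(z)-\langle\nabla f(z),w-z\rangle\le\frac L2\|w-z\|^2$. For $h=\frac12\|\cdot\|^2-\mu f$, whose gradient is $T$, it reads
$$\frac{1-\mu L}{2}\|w-z\|^2\le h(w)-h(z)-\langle Tz,w-z\rangle\le\frac12\|w-z\|^2.\tag{2}$$

**Lemma 1.** *Let $b\ge0$, and suppose that $\mathbb S$ and $t\mapsto t-b\,\mathbb S(t)$ are nondecreasing. Let $z_1,\dots,z_n\in\mathbb R^N$ be arbitrary, let $x_k=\mathbb S(Tz_k)$, and let $y_1,\dots,y_n$ be a permutation of $x_1,\dots,x_n$. Then*
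$$\sum_{k=1}^n\Big(b\|x_k-y_k\|^2+(1-\mu L)\|x_k-z_k\|^2\Big)\le\sum_{k=1}^n\|z_k-y_k\|^2.\tag{3}$$

*Proof.* Apply (1) in each coordinate, with $\varphi=\mathrm{id}-b\,\mathbb S$ and $\psi=\mathbb S$:
$$\sum_k\langle Tz_k-bx_k,\;x_k-y_k\rangle\ge0.\tag{4}$$
Since $\sum_k\|x_k\|^2=\sum_k\|y_k\|^2$, this says that
$$b\sum_k\|x_k-y_k\|^2\le2\sum_k\langle Tz_k,x_k-y_k\rangle.$$
The lower bound in (2) at $w=x_k$ and the upper bound at $w=y_k$ give
$$2\langle Tz_k,x_k-y_k\rangle\le2h(x_k)-2h(y_k)+\|z_k-y_k\|^2-(1-\mu L)\|x_k-z_k\|^2.\tag{5}$$
Sum over $k$. The values of $h$ cancel, and (3) follows. ■

Every nondecreasing $\mathbb S$ admits $b=0$. If it is also $a$-Lipschitz, with $a>0$, it admits $b=1/a$. The proof is unchanged if each coordinate has its own function $\mathbb S$.

### 2.2. Stationary points and critical points

**Definition 1** (Stationary point). A point $x\in\mathbb R^N$ is *stationary* if $(Tx,x)$ lies in the closure of the graph $\{(u,\mathbb S(u)):u\in\mathbb R^N\}$. For continuous $\mathbb S$, this means $x=\mathbb S(Tx)$.

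**Definition 2** (Thresholding rule and penalty [2, 3]). A *thresholding rule* is an odd nondecreasing function $\mathbb S$ with $0\le\mathbb S(t)\le t$ for $t\ge0$ and $\mathbb S(t)\to\infty$ as $t\to\infty$. Let $R$ be the odd function given by $R(t)=\sup\{s:\mathbb S(s)\le t\}$ for $t>0$. Define the penalty $P$ and the functional $F$ by
$$G(x)=\sum_{i=1}^N\int_0^{x(i)}R(t)\,dt,\qquad \mu P=G-\tfrac12\|\cdot\|^2,\qquad F=f+P,$$
where $x(i)$ is the $i$-th coordinate of $x$.

The factor $\mu$ appears because the rule applied in the algorithm of [3] is that of $\mu P$. As $R$ is finite and nondecreasing, $G$ is continuous and convex. A point $x$ is *critical* for $F$ if $0\in\mu\nabla f(x)+\partial G(x)-x$, that is, if $Tx\in\partial G(x)$.

**Proposition 1.** *For a thresholding rule, every stationary point is critical for $F$.*

*Proof.* For real $s$ and $t\neq0$, the definition of $R$ and oddness give $R(t)\ge s$ if $t>\mathbb S(s)$, and $R(t)\le s$ if $t<\mathbb S(s)$. Integrating in each coordinate,
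$$G(w)-G(x)\ge\langle u,w-x\rangle\qquad\text{for all }w,\text{ whenever }x=\mathbb S(u).\tag{6}$$
By continuity, (6) extends to all $(u,x)$ in the closure of the graph. Take $u=Tx$. ■

### 2.3. Examples

Hard thresholding is discontinuous and admits only $b=0$. Soft thresholding has $a=1$, the nonnegative garrote has $a=2$, and SCAD with shape parameter $\alpha>2$ has $a=(\alpha-1)/(\alpha-2)$. Apart from monotonicity, these slopes are all that we need to know about the rules.

## 3. CONVERGENCE FOR AN ARBITRARY RULE

From now on, $(x_k)$ and $(z_k)$ are generated by Alg. 1, and $d_k=x_k-x_{k-1}$.

**Theorem 1.** *Let $f$ be convex with an $L$-Lipschitz gradient, and let $\mathbb S$ be nondecreasing. Assume one of the following:*

*(i) $\gamma=0$ and $\mu<1/L$. Put $\kappa=1-\mu L$.*

*(ii) $\mathbb S$ is $a$-Lipschitz, $0\le\gamma<1/\sqrt a$ and $\mu\le1/L$. Put $\kappa=1/a-\gamma^2$.*

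*Then, for all $n\ge2$,*
$$\kappa\sum_{k=2}^n\|d_k\|^2\le\|x_n-z_1\|^2+\gamma^2\|d_1\|^2,\tag{7}$$
*and every accumulation point of $(x_k)$ is stationary.*

*Proof.* Apply Lemma 1 to the cyclic shift $y_1=x_n$, $y_k=x_{k-1}$ for $2\le k\le n$. For $k\ge2$ we have $z_k-y_k=\gamma d_{k-1}$ and $x_k-z_k=d_k-\gamma d_{k-1}$. Dropping the term $k=1$ on the left of (3),
$$\sum_{k=2}^n\Big(b\|d_k\|^2+(1-\mu L)\|d_k-\gamma d_{k-1}\|^2\Big)\le\|x_n-z_1\|^2+\gamma^2\sum_{k=1}^{n-1}\|d_k\|^2.$$
Taking $b=0$ in case (i) and $b=1/a$ in case (ii) gives (7).

Suppose that $x_n\to x^*$ along a subsequence. The right side of (7) is bounded along it, so $\sum_k\|d_k\|^2<\infty$. Hence $x_k-z_k\to0$. Along the subsequence, the points $(Tz_n,x_n)$ of the graph therefore tend to $(Tx^*,x^*)$. ■

The condition $\gamma<1/a$ implies $\gamma<1/\sqrt a$ whenever $a\ge1$ or $\gamma\le1$. So Theorem 1 and Proposition 1 already prove Kowalski's theorem for all the rules of Section 2.3, and for every rule in the usual range $0\le\gamma<1$.

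Read literally, the statement in [3] also allows $a<1$ and $1/\sqrt a\le\gamma<1/a$. The descent inequality used there does not reach these values. Lemma 1 does, after a rescaling. The weight $m$ below plays the same role as the weight in the off-by-one inequality of [9, Lemma 10].

**Theorem 2.** *Let $f$ be convex with an $L$-Lipschitz gradient, and let $\mu\le1/L$. Let $\mathbb S$ be nondecreasing and $a$-Lipschitz with $0<a<1$, and let $0\le\gamma<1/a$. Then $(x_k)$ converges to the unique fixed point of $\mathbb S\circ T$.*

*Proof.* The standard bound $\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle$ [13, Theorem 2.1.5] shows that $T$ is nonexpansive. Hence $\mathbb S\circ T$ is an $a$-contraction. Move the origin to its fixed point. This translates $f$ and, in each coordinate, the graph of $\mathbb S$, so Lemma 1 still applies.

Put $v_k=x_k/a$, so that $\|v_k\|\le\|z_k\|$ for $k\ge1$. The functions
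$$\ell_k(w)=\|v_k-w\|^2-\|z_k-w\|^2$$
are affine and satisfy $\ell_k(0)\le0$. Thus $\ell_k(mw)\le m\,\ell_k(w)$ for $0\le m\le1$. Lemma 1 for $\mathbb S/a$, with $b=1$ and the cyclic shift, now gives
$$\sum_{k=2}^n\ell_k(mv_{k-1})\le m\sum_{k=2}^n\ell_k(v_{k-1})\le-m\,\ell_1(v_n).\tag{8}$$

Take $\beta=a\gamma<1$ and $m=(a+\beta)/(1+\beta)<1$, and put $s_k=mv_k-v_{k-1}$. For $k\ge2$ we have $z_k-mv_{k-1}=\beta s_{k-1}$, and expanding the squares gives
$$\ell_k(mv_{k-1})=\|s_k\|^2-\beta^2\|s_{k-1}\|^2+(1-m^2)\big(\|v_k\|^2-\|v_{k-1}\|^2\big).$$
Since $\ell_1$ is affine, (8) yields a constant $C$, independent of $n$, such that
$$(1-\beta^2)\sum_{k=2}^n\|s_k\|^2+(1-m^2)\|v_n\|^2\le C(1+\|v_n\|).$$
So $(v_k)$ is bounded and $s_k\to0$. From $v_{k-1}=mv_k-s_k$ we get $\limsup\|v_k\|\le m\limsup\|v_k\|$, and therefore $v_k\to0$. ■

Kowalski's theorem follows over its entire range of parameters.

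**Theorem 3** ([3, Theorem 5]). *Let $\mathbb S$ be a thresholding rule, and let $f$ be convex with an $L$-Lipschitz gradient. Every convergent subsequence of $(x_k)$ tends to a critical point of $F$ in each of the following cases:*

*(i) $\gamma=0$ and $0<\mu<1/L$;*

*(ii) $\mathbb S$ is $a$-Lipschitz, $0\le\gamma<1/a$ and $0<\mu\le1/L$.*

*Proof.* The limit is stationary by Theorem 1 in case (i) and in case (ii) with $a\ge1$, and by Theorem 2 in case (ii) with $a<1$. Apply Proposition 1. ■

The next two remarks are complements and are not used above.

**Remark 1** (Non-separable penalties). The proof of Theorem 1 also gives Theorems 2 and 4 of [3]. Let $P:\mathbb R^N\to\mathbb R$ be such that $\tilde P=P+\frac c2\|\cdot\|^2$ is convex, and let $x_k$ minimize $\frac12\|\cdot-Tz_k\|^2+\mu P$. Then $Tz_k-bx_k\in\mu\,\partial\tilde P(x_k)$ with $b=1-\mu c$. Summing the subgradient inequalities at the points $y_k$ gives (4), and hence (3), whatever the sign of $b$.

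For $\mu=1/L$ and $\gamma^2<1-c/L$, we obtain (7) with $\kappa=1-c/L-\gamma^2$. For $\gamma=0$, convexity of $f$ can be dropped. This adds $\mu L\|z_k-y_k\|^2$ to the right side of (5), a term which vanishes for $k\ge2$, so
$$\big(2-\mu(L+c)\big)\sum_{k=2}^n\|d_k\|^2\le C(1+\|x_n\|^2).$$
This replaces (7) when $\mu<2/(L+c)$. In both cases the subgradient inclusion passes to the limit along any convergent subsequence, and the limit is critical.

**Remark 2** (Existence of accumulation points). Theorem 3 needs neither coercivity nor a lower bound on $F$. If $F$ is coercive, the classical descent estimate shows in addition that the iterates of Theorem 1 are bounded. Here is the argument, for a thresholding rule.

If $\mathbb S$ is $a$-Lipschitz and $t>\mathbb S(s)$, then $\mathbb S(s')<t$ for all $s'<s+(t-\mathbb S(s))/a$. Hence $R(t)\ge s+(t-\mathbb S(s))/a$, and the reverse bound holds for $t<\mathbb S(s)$. So, with $b$ as in the proof of Theorem 1, one may add $\frac b2\|w-x\|^2$ to the right side of (6). Combined with (5) at $y_k=x_{k-1}$, this shows that $2\mu F(x_k)+\gamma^2\|d_k\|^2$ is nonincreasing for $k\ge1$. The iterates are thus bounded, and their distance to the set of critical points tends to zero.

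## 4. ILLUSTRATIONS

### 4.1. The relaxation bound for contractive rules

Let $N=1$, $f=0$ and $\mathbb S(t)=at$ with $0<a<1$. The only critical point is $0$. For $\gamma=1/a$ the iteration is $x_{k+1}=(1+a)x_k-x_{k-1}$, whose characteristic roots are distinct and have modulus one. Every nonzero orbit is bounded and has a nonzero accumulation point. The bound on $\gamma$ in Theorem 2 is therefore sharp.

### 4.2. Convergence of the whole sequence can fail

With $N=1$, $f(x)=x$, $\mathbb S=\mathrm{id}$ and $\gamma=0$, the iterates tend to $-\infty$. Convergence can also fail when $F$ is coercive. We adapt the spiral construction known for gradient methods [14].

We use the Whitney–Glaeser extension theorem [15] in the following form. Suppose that points $p_k\in\mathbb R^2$, numbers $g_k$ and vectors $w_k$ satisfy, for all $j,k$,
$$\|w_j-w_k\|\le\varepsilon\|p_j-p_k\|,\qquad|g_j-g_k-\langle w_k,p_j-p_k\rangle|\le\varepsilon\|p_j-p_k\|^2.$$
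Then there is a function $g$ on $\mathbb R^2$ with $\nabla g(p_k)=w_k$ whose gradient is $C\varepsilon$-Lipschitz, where $C$ is an absolute constant.

Let $e=(2,2)$. For $k\ge K\ge3$, put
$$p_k=e+\Big(1+\frac1{\log k}\Big)(\cos\log k,\ \sin\log k),\qquad w_k=p_k-p_{k+1},\qquad g_k=\sum_{i\ge k}\|w_i\|^2.$$
Then $w_k=O(1/k)$, $w_{k+1}-w_k=O(1/k^2)$ and $g_k=O(1/k)$.

For $j>k$, let $\tau=\min\{1,(j-k)/k\}$. Comparing distances to $e$ gives $\|p_j-p_k\|\ge\tau/(4\log^2k)$. Also $w_j-w_k=O(\tau/k)$, and for $l\in\{j,k\}$,
$$g_j-g_k-\langle w_l,p_j-p_k\rangle=\sum_{i=k}^{j-1}\langle w_l-w_i,w_i\rangle=O(\tau^2/k).$$
For the last bound, estimate the sum if $j\le2k$ and the left side if $j>2k$. The extension theorem thus applies with $\varepsilon=O(\log^4K/K)$. For $K$ large, $\nabla g$ is $\frac12$-Lipschitz.

Now let $f(x)=\frac14\|x\|^2+\frac12g(x)-\langle e,x\rangle$. It is strongly convex with $L=3/4$. Take $\mu=1$, $\gamma=0$, and the firm thresholding rule equal to $0$ on $[0,2]$, to $2t-4$ on $[2,4]$ and to $t$ on $[4,\infty)$. Since $R(t)\ge t$ for $t>0$, we have $P\ge0$, so $F$ is coercive. Moreover
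$$Tp_k=e+\tfrac12p_{k+1}\in[2,4]^2,\qquad\text{so}\qquad\mathbb S(Tp_k)=p_{k+1}.$$
ISTA started at $p_K$ follows the spiral and accumulates at every point of a circle. The conclusion of Theorem 3 must therefore be stated for subsequences.

## 5. DISCUSSION AND CONCLUSION

In the usual range $0\le\gamma<1$, the convergence argument consists of Lemma 1 and one choice of permutation. It needs no semi-convexity constant, no optimality condition for a proximal subproblem, no decreasing energy and no abstract convergence theorem. Discontinuous rules require no separate treatment. Oddness and unboundedness of the rule serve only to define the penalty.

Once a penalty and its semi-convexity are available, (3) can also be obtained by summing the classical three-point inequality (see [1] and [6, Lemma 3.1]) around a cycle. The simplification is that the summed inequality contains no function values and follows directly from monotonicity. The square-root threshold in Theorem 1 is not new: it is that of [3, Theorem 4], expressed through the slope of the rule.

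Lemma 1 uses the rule only through (4), so Theorem 1(i) holds for every cyclically monotone map of $\mathbb R^N$. Shrinkage operators with overlapping neighborhoods need not have this property, and the question raised about them in [3] is not settled here.
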